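\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{notations}{Notations}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The covariance of stationary Hawkes processes from sliding windows.\\
Application to kernel recovery in the symmetric case.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Bacry, Dayri and Muzy for the covariance
matrix of a stationary multivariate linear Hawkes process whose kernel is
nonnegative, causal and integrable, with spectral radius smaller than one. The
number of events in a sliding window solves a linear equation driven by a noise
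with triangular covariance, and the formula is the covariance of the solution.
The argument starts from the definition of the intensity and uses no $L^2$ theory
of stochastic integrals, no stopping time and no branching representation. Square
integrability of the counts is part of the conclusion. When the mean intensities
are equal and the kernel is diagonal in a fixed unitary basis, we also derive the
formula that recovers the kernel from the covariance, without the Paley--Wiener
theorem.
\end{abstract}

\section{Introduction}

Hawkes processes were introduced in \cite{H1,H2} to describe events that trigger
further events, and they are now standard models for earthquakes, spike trains and
order flows. Their rate of arrival is an affine function of the past,
\begin{equation}\label{eq:model}
\lambda_t=\mu+\int_{(-\infty,t)}\phi_{t-s}\,dN_s ,
\end{equation}
where $N$ counts the events, $\mu$ is the background rate and $\phi$ is the kernel.
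The main theorem of Bacry, Dayri and Muzy \cite[Theorem 1]{BDM} expresses, in terms
of $\phi$, the covariance of the numbers of events in two windows of length $h$.
It is the basis of their non-parametric estimator of the kernel.

Several routes lead to this second order structure. Hawkes obtained an integral
equation for the covariance density and solved it in the frequency domain. One can
instead identify the process with a Poisson cluster process \cite{HO} and sum over
family trees \cite{JHR}, or expand it over an underlying Poisson measure \cite{HR}.
The proof in \cite{BDM} has three stages. It writes $\lambda$ as a stochastic
integral, computes $\E(dN_t\,dN_{t'}^\dagger)$ as a sum of four terms, and
integrates these terms over the two windows. The martingale representation remains
in use in recent work \cite{UK,Her}.

The shortest arguments that we know are also the closest to ours. Br\'emaud and
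Massouli\'e \cite{BM02}, and later Br\'emaud, Massouli\'e and Ridolfi \cite{BMR},
obtain the Bartlett spectrum of marked processes as follows. They apply the
isometry formula to the integral of a test function against the compensated
process, and solve a convolution equation for that test function. Bacry, Delattre,
Hoffmann and Muzy \cite[Lemma 4]{BDHM} start the process from an empty past and
solve a renewal equation for the centered cumulative count. The covariance formula
then appears as a large time limit, and its stationary version is noted in their
Remark 1. In discrete time, Kirchner \cite{K} uses autoregressive and moving
average representations of the analogous INAR($\infty$) model.

In this paper, we apply the renewal equation of \cite{BDHM} directly to the counts
in a sliding window, in the stationary regime. Let $X_t$ be the centered count in
$(t,t+h]$ and $W_t$ the compensated count in the same window. Let $\Psi$ be the
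resolvent of $\phi$ and $\Sigma$ the diagonal matrix of mean rates. The proof
consists of the three identities
\[
X=W+\phi\star X,\qquad X=W+\Psi\star W,\qquad
\E(W_sW_t^\dagger)=(h-|t-s|)^+\,\Sigma .
\]
Neither the formula nor the autoregressive point of view is new. The simplification
comes from forming the windows \emph{first}, so that $X$ and $W$ are ordinary
processes with bounded first moments. Compared with \cite{BDM}, the representation
of $\lambda$ and the infinitesimal covariance disappear. Compared with \cite{BDHM},
there is no transient regime and no limit to take. Compared with \cite{BM02,BMR},
where the gain is smaller, there is no space of test functions, and the isometry
over the whole line is replaced by the covariance of two increments of the
compensated process. We prove this last fact too, so that nothing is borrowed from
martingale theory.

The paper is organized as follows. Section \ref{sec:hawkes} gives the hypotheses
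and the covariance of two compensated counts. Section \ref{sec:cov} proves the main
theorem, and then its Fourier and infinitesimal forms. Section \ref{sec:kernel},
which is not needed for the main theorem, proves the kernel recovery formula of
\cite{BDM} under their additional symmetry hypothesis.

\section{Multivariate Hawkes Processes}\label{sec:hawkes}

\subsection{Notations and Definitions}\label{sec:def}

\begin{notations}
For a matrix $A$, we write $A^*$ for its entrywise conjugate, $A^\top$ for its
transpose and $A^\dagger=(A^*)^\top$. For functions of time,
\[
\widetilde A_t=A_{-t},\qquad (A\star B)_t=\int_\R A_uB_{t-u}\,du,\qquad
\widehat A_z=\int_\R e^{-zt}A_t\,dt .
\]
Intervals are bounded and of the form $I=(s,t]$, and $|I|=t-s$.
\end{notations}

Let $N=(N^1,\dots,N^n)$ be a point process on $\R$, with jumps of size one and no
jump common to two components. We write $N(I)=N_t-N_s$. The process is a Hawkes
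process if its intensity is \eqref{eq:model}, where $\mu$ has positive entries and
$\phi_t$ is an $n\times n$ matrix. By the definition of an intensity \cite{B}, this
means that
\begin{equation}\label{eq:intensity}
\E\int C_t\,dN^j_t=\E\int C_t\,\lambda^j_t\,dt\qquad(1\le j\le n)
\end{equation}
for every nonnegative predictable process $C$. As in \cite{BDM}, we assume that
\begin{itemize}
\item[\bf H1] the entries of $\phi$ are nonnegative and vanish for $t<0$;
\item[\bf H2] the matrix $\widehat\phi_0=\int\phi_t\,dt$ is finite and has spectral
radius smaller than $1$.
\end{itemize}
Throughout, $N$ is the version with stationary increments and finite mean intensity
$\Lambda=\E(\lambda_t)$, which exists under these hypotheses \cite{BM96}. We set
$\Sigma=\operatorname{diag}(\Lambda^1,\dots,\Lambda^n)$. Since $\Lambda$ is finite,
\eqref{eq:intensity} extends by linearity to bounded complex predictable processes
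that vanish outside a fixed interval.

The resolvent of the kernel is $\Psi=\sum_{k\ge1}\phi^{(\star k)}$. It is
integrable, since $\int\Psi_t\,dt=\sum_{k\ge1}(\widehat\phi_0)^k$ is finite by
\textbf{H2}, and it satisfies
\begin{equation}\label{eq:resolvent}
\Psi\star\phi=\Psi-\phi .
\end{equation}

\subsection{The compensated counts}

Let $M(I)=N(I)-\int_I\lambda_t\,dt$, which has mean zero by \eqref{eq:intensity}.
The next lemma is a textbook property of point processes \cite{B} and does not
depend on the form \eqref{eq:model} of the intensity. We include a proof by
characteristic functions, which avoids localization.

\begin{lem}\label{lem:noise}
For all intervals $I$ and $J$, the vector $M(I)$ is square integrable and
\[
\E\big(M(I)M(J)^\dagger\big)=|I\cap J|\,\Sigma .
\]
\end{lem}

\begin{proof}
Take $a,b\in\R^n$ and put $f=a\mathbf 1_I+b\mathbf 1_J$. Let
\[
Z_t=a^\dagger M(I\cap(-\infty,t])+b^\dagger M(J\cap(-\infty,t]),\qquad Z=Z_\infty .
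\]
The path $Z_t$ jumps by $f^j_t$ at an event of type $j$, and has slope
$-f_t^\dagger\lambda_t$ between events. The ordinary chain rule gives, for real
$\theta$,
\[
e^{i\theta Z}-1=\sum_j\int e^{i\theta Z_{t-}}
\Big[\big(e^{i\theta f^j_t}-1\big)\,dN^j_t-i\theta f^j_t\lambda^j_t\,dt\Big].
\]
Hence, by \eqref{eq:intensity},
\[
\frac{2}{\theta^2}\,\E\big(1-e^{i\theta Z}\big)=\sum_j\E\int e^{i\theta Z_{t-}}\,
\frac{2}{\theta^2}\big(1+i\theta f^j_t-e^{i\theta f^j_t}\big)\lambda^j_t\,dt .
\]
Let $\theta\to0$. Since $|1+ix-e^{ix}|\le x^2/2$, the right side tends to
$\int f_t^\dagger\Sigma f_t\,dt$ by dominated convergence. The real part of the
left side tends to $\E(Z^2)\in[0,\infty]$, by Fatou's lemma and the bound
$0\le2(1-\cos x)\le x^2$. Thus $\E(Z^2)=\int f_t^\dagger\Sigma f_t\,dt$. The choice
$b=0$ gives square integrability, and the terms bilinear in $(a,b)$ give the
formula.
\end{proof}

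\section{The covariance matrix of Hawkes processes}\label{sec:cov}

\subsection{The covariance at scale $h$}

For $h>0$ and $\tau\in\R$, define
\[
v^{(h)}_\tau=h^{-1}\Cov\big(N_{t+h}-N_t,\;N_{t+h+\tau}-N_{t+\tau}\big),
\qquad g^{(h)}_\tau=\Big(1-\frac{|\tau|}{h}\Big)^+ .
\]

\begin{theorem}[{\cite[Theorem 1]{BDM}}]\label{thm:main}
Let $N$ be the stationary Hawkes process of Section \ref{sec:def}, under
\textbf{H1} and \textbf{H2}. Its increments are square integrable and, for all
$h>0$ and $\tau\in\R$,
\begin{equation}\label{eq:main}
v^{(h)}_\tau=g^{(h)}_\tau\Sigma+(g^{(h)}\star\Psi)_{-\tau}\Sigma
+(g^{(h)}\star\Sigma\Psi^\dagger)_\tau
+(g^{(h)}\star\widetilde\Psi\star\Sigma\Psi^\dagger)_\tau .
\end{equation}
\end{theorem}

\begin{proof}
Put $X_t=N((t,t+h])-h\Lambda$ and $W_t=M((t,t+h])$. Integrating \eqref{eq:model}
over the window gives, by Tonelli's theorem,
\[
N((t,t+h])=W_t+h\mu+\int\phi_u\,N((t-u,t-u+h])\,du .
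\]
Subtracting the expectation of each side, we get
\begin{equation}\label{eq:AR}
X=W+\phi\star X .
\end{equation}

Convolve \eqref{eq:AR} with $\Psi$. For each $t$, all the integrals converge
absolutely almost surely, because $\phi$ and $\Psi$ are integrable while $\E|X_s|$
and $\E|W_s|$ are bounded in $s$. By \eqref{eq:resolvent}, the result is
$\Psi\star X=\Psi\star W+\Psi\star X-\phi\star X$. So $\phi\star X=\Psi\star W$,
and \eqref{eq:AR} becomes
\begin{equation}\label{eq:MA}
X_t=\int R(du)\,W_{t-u},\qquad R(du)=\Id\,\delta_0(du)+\Psi_u\,du .
\end{equation}

Two windows at distance $r$ overlap on a length $h\,g^{(h)}_r$, so Lemma
\ref{lem:noise} reads $\E(W_sW_{s+r}^\dagger)=h\,g^{(h)}_r\Sigma$. In particular
$W$ is bounded in $L^2$. As $R$ has finite mass, \eqref{eq:MA} shows that $X_t$ is
square integrable, and Fubini's theorem gives
\[
v^{(h)}_\tau=h^{-1}\E\big(X_tX_{t+\tau}^\dagger\big)
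=\iint g^{(h)}_{\tau+u-w}\;R(du)\,\Sigma\,R(dw)^\dagger .
\]
Expanding the two factors $R$, and using that $g^{(h)}$ is even, we obtain the four
terms of \eqref{eq:main}.
\end{proof}

Let us note why windows are the convenient variables. The intensity may have
infinite variance: for $n=1$ one has $\E(\lambda_t^2)\ge\Lambda\int\phi_u^2\,du$,
and \textbf{H2} does not make this integral finite. The cumulative count is
unbounded in the past, so its convolution with a slowly decaying kernel may
diverge. Window counts have neither defect.

\subsection{The Fourier transform and the infinitesimal covariance}

The two other forms of the result, Corollary 1 and Proposition 2 of \cite{BDM}, now
follow.

\begin{cor}\label{cor:fourier}
Under the hypotheses of Theorem \ref{thm:main}, for $z=i\omega$ with $\omega\in\R$,
\begin{equation}\label{eq:fourier}
\widehat v^{(h)}_z=\widehat g^{(h)}_z\,(\Id+\widehat\Psi_z^*)\,\Sigma\,
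(\Id+\widehat\Psi_z^*)^\dagger,
\qquad \Id+\widehat\Psi_z=(\Id-\widehat\phi_z)^{-1}.
\end{equation}
\end{cor}

\begin{proof}
The convolution theorem turns \eqref{eq:main} into
$\widehat v^{(h)}_z=\widehat g^{(h)}_z(\Id+\widehat\Psi_{-z})\Sigma
(\Id+\widehat\Psi_z)^\top$, for every complex $z$ such that $\widehat\Psi_z$ and
$\widehat\Psi_{-z}$ converge absolutely. This includes the imaginary axis, where
$\widehat\Psi_{-z}=\widehat\Psi_z^*$. The second identity is the transform of
\eqref{eq:resolvent}.
\end{proof}

In \cite{BDM}, Eq.~\eqref{eq:fourier} is stated in the Laplace domain and used only
for $z=i\omega$. Off this axis, the valid form is the one in the proof above.

\begin{cor}\label{cor:inf}
Under the hypotheses of Theorem \ref{thm:main}, as measures on $\R^2$,
\[
\E(dN_t\,dN_{t'}^\dagger)=\Big(\Lambda\Lambda^\dagger+\Sigma\delta_{t-t'}
+\Psi_{t-t'}\Sigma+\Sigma\Psi^\dagger_{t'-t}
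+(\widetilde\Psi\star\Sigma\Psi^\dagger)_{t'-t}\Big)\,dt\,dt' .
\]
\end{cor}

\begin{proof}
Eq.~\eqref{eq:MA} says that $N(I)-|I|\Lambda=\int R(du)\,M(I-u)$ for every interval
$I$. By Lemma \ref{lem:noise},
\[
\E\big(N(I)N(J)^\dagger\big)=|I||J|\,\Lambda\Lambda^\dagger
+\iint|(I-u)\cap(J-w)|\;R(du)\,\Sigma\,R(dw)^\dagger .
\]
This is the mass that the stated measure gives to $I\times J$, and rectangles
determine a locally finite measure.
\end{proof}

\section{Recovery of the kernel $\phi_t$}\label{sec:kernel}

\subsection{The symmetry hypothesis}

In order to invert \eqref{eq:fourier}, one more hypothesis is made in \cite{BDM}:
\begin{itemize}
\item[\bf H3] $\Sigma=\bar\lambda\Id$, and there is a constant unitary matrix $U$
such that $D_{i\omega}=U\widehat\phi_{i\omega}U^\dagger$ is diagonal for all
$\omega\in\R$.
\end{itemize}
It is automatic for $n=1$. The function
$\widehat g^{(h)}_{i\omega}=4\sin^2(\omega h/2)/(\omega^2h)$ is real and has
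isolated zeros. Away from them, the conjugate of \eqref{eq:fourier} shows that
\begin{equation}\label{eq:E}
E_{i\omega}:=\frac{U\,(\widehat v^{(h)}_{i\omega})^*\,U^\dagger}
{\bar\lambda\,\widehat g^{(h)}_{i\omega}}
\quad\text{is diagonal, with}\quad E^{kk}_{i\omega}=|1-D^{kk}_{i\omega}|^{-2}.
\end{equation}
It extends to all $\omega$ by continuity. When $U$ is real, $\widehat v^{(h)}_{i\omega}$
is real too, and \eqref{eq:E} is the definition used in \cite{BDM}. For complex
$U$, the conjugation has to be kept.

\subsection{The inversion formula}

It remains to find the phase of $1-D^{kk}_{i\omega}$ from its modulus. In
\cite[Lemma 1]{BDM} this is deduced from the Paley--Wiener theorem. We use the
classical cepstrum construction \cite{OS} instead, which here reduces to the power
series of the logarithm. The Hilbert transform is the principal value
\[
(HF)(\omega)=\lim_{\varepsilon\to0}\frac1\pi
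\int_{\varepsilon<|y|<1/\varepsilon}F(\omega-y)\,\frac{dy}{y}.
\]

\begin{theorem}\label{thm:phase}
Assume \textbf{H1}, \textbf{H2} and \textbf{H3}. Fix $k$ and let
$F(\omega)=\frac12\log E^{kk}_{i\omega}$. For every $\omega\in\R$, the limit
$(HF)(\omega)$ exists and
\[
(1-D^{kk}_{i\omega})^{-1}=e^{F(\omega)-i(HF)(\omega)} .
\]
In particular $\bar\lambda$, $U$ and the function $v^{(h)}$, for a single $h>0$,
determine $\phi$ almost everywhere.
\end{theorem}

\begin{proof}
Let $q$ be the $k$-th row of $U$, and $p$ the unit row vector with entries $|q^j|$.
The function $d_t=q\phi_tq^\dagger$ is causal and has transform $D^{kk}$. By
\textbf{H3}, the matrix $\widehat\phi_0$ is normal, so its operator norm is its
spectral radius. Therefore
\[
\int|d_t|\,dt\le p\,\widehat\phi_0\,p^\top<1 .
\]
It follows that $\ell=\sum_{m\ge1}d^{(\star m)}/m$ is causal and integrable, with
$e^{\widehat\ell_{i\omega}}=(1-D^{kk}_{i\omega})^{-1}$. By \eqref{eq:E},
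\[
F(\omega)=\Re\,\widehat\ell_{i\omega}=\int c_t\,e^{-i\omega t}\,dt,
\qquad c_t=\tfrac12(\ell_t+\ell^*_{-t}).
\]
The Dirichlet integrals $\pi^{-1}\int_{\varepsilon<|y|<1/\varepsilon}e^{iyt}\,dy/y$
are uniformly bounded and tend to $i\sgn t$. Fubini's theorem and dominated
convergence thus give $(HF)(\omega)=\int i\sgn(t)\,c_t\,e^{-i\omega t}\,dt$. So
$F-iHF$ is the Fourier transform of $(1+\sgn t)\,c_t$, which equals $\ell_t$ almost
everywhere by causality. This proves the formula. Finally,
$\widehat\phi_{i\omega}=U^\dagger D_{i\omega}U$, and an integrable function is
determined by its Fourier transform.
\end{proof}

\section{Conclusion}

The covariance formula of \cite{BDM} holds because the window counts of a
stationary Hawkes process are a linear filter of the compensated window counts. The
triangle $g^{(h)}$ measures the overlap of two windows, and the four terms come
from applying the filter on both sides. Under \textbf{H3}, the filter is recovered
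from the covariance by taking a logarithm and keeping its causal part. These
statements concern the exact covariance. We have not addressed the sampling and
discretization errors of the estimator built on them.

\end{document}
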